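# Near-Optimal Polynomial Learnability of Local Grammars

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Abe proved that the $k$-local context free languages are polynomially learnable, from about $n^{2k+2}$ examples for a grammar of size $n$. Standard methods reduce this to $n^{k+1}$. We show that $n^{k/2+O(1)}$ examples suffice, times a polynomial in the sentence length. Our learner achieves exact identification, and its hypotheses are unions of $k$-local grammars. The same exponent holds for mildly context sensitive grammars of any fixed rank. Under published average-case hardness hypotheses, we prove that this exponent is optimal up to an additive constant, and that the optimal exponent becomes $k\pm O(1)$ if the sample size may not depend on sentence length.

## 1 Introduction

A grammar is $k$-local if no derivation contains more than $k$ kinds of rewriting. Abe [1], [2] showed that this constraint makes context free grammars, and a hierarchy of mildly context sensitive grammars, learnable in polynomial time under every distribution. His algorithm breaks a grammar of size $n$ into $O(n^{k+1})$ small components and covers the positive examples with such components. His analysis gives a sample size of about $n^{2k+2}$.

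Miyano, Shinohara and Shinohara [19] obtained related results for unions of bounded elementary formal systems. Using Chvátal's covering algorithm [9], or Littlestone's Winnow [17], one can lower Abe's exponent to $k+1$. We know of no better earlier bound. These methods pay separately for each component, so they cannot go further.

In this paper we learn a grammar from far fewer examples than it has components, and we determine how far this can be taken. The table gives the exponent of $n$ in the sample size of a polynomial time learner.

| Dependence on sentence length | Standard methods | Upper bound here | Conditional lower bound here |
|---|---|---|---|
| polynomial | $k+1$ | $\min\{2k/3+1,\ k/2+43\}$ | $(k+1)/2$ |
| none | $k+1$ | $k+1$ | $k-5$ |

The first upper bound is our main result. It is unconditional, and it is below $k+1$ for every $k\ge1$. For grammars of bounded lexical ambiguity it becomes $\lceil (k+1)/2\rceil$. The gain applies when grammars are large compared with sentences, and the second row shows that some such restriction is needed. The upper bound in that row is routine, and we include it for comparison.

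Several tools are borrowed. Matrix exponential updates are due to Tsuda, Rätsch and Warmuth [24]. They were applied to matrix prediction by Hazan, Kale and Shalev-Shwartz [14] and by Herbster, Pasteris and Pontil [15]. We use a second order correction as in Steinhardt and Liang [23]. The halving of an exponent by arranging a tensor as a matrix is familiar from tensor completion [7]. What we add is a decomposition of an arbitrary $k$-local grammar, however recursive or ambiguous, into matrices to which these tools apply, together with a learner that needs no parses and outputs grammars.

## 2 Polynomial Learnability

We fix a finite alphabet $\Sigma$. The size of a grammar is the total number of symbols in its rules. Throughout, $n\ge2$ bounds the size of a $k$-local grammar for the target, and $\ell\ge2$ bounds the length of the examples. Multiplicative constants may depend on $k$ and $\Sigma$. Constants implied in exponents of the form $O(k)$ are absolute.

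**Definition 2.1 (Learning from Examples)** *A class is learnable from $m(n,\ell,\epsilon,\delta)$ examples if some polynomial time algorithm has the following property. For every target of size at most $n$ and every distribution on strings of length at most $\ell$, given the parameters and $m$ independent labeled examples, it outputs with probability at least $1-\delta$ a hypothesis of error at most $\epsilon$. Hypotheses must be evaluable in polynomial time.*

In [1], $m$ may not depend on $\ell$, and the learner is not given the parameters. We call this the *length-free* criterion.

**Definition 2.2 (Exact Identification)** *A learner is given $n$ and $\ell$ and repeatedly proposes a grammar. Whenever its proposal is wrong on some string of length at most $\ell$, it receives an arbitrary such string. It identifies a class with $M(n,\ell)$ counterexamples if this happens at most $M$ times for every target of size at most $n$.*

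The second notion implies the first.

**Lemma 2.1 (Angluin [5])** *A class identified in polynomial time with $M$ counterexamples is learnable from $(M+1)\lceil\epsilon^{-1}\ln((M+1)/\delta)\rceil$ examples.*

**Proof:** Test each proposal on $\lceil\epsilon^{-1}\ln((M+1)/\delta)\rceil$ fresh examples. Return a counterexample if one appears, and otherwise output the proposal. A proposal of error above $\epsilon$ passes with probability at most $\delta/(M+1)$. □

We shall need one fact from matrix analysis.

**Theorem 2.1 (Golden, Thompson [13])** *For real symmetric matrices, $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$.*

## 3 K-Local Context Free Grammars

A rule $A\to u_0B_1u_1\cdots B_tu_t$, with each $u_i\in\Sigma^*$, has *head* $A$, *arity* $t$ and *content* $(u_0,\dots,u_t)$. The *multiplicity* of a content is the number of rules that have it. The *lexical ambiguity* of a grammar is its largest multiplicity.

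The nodes of a derivation tree are labeled by rules. An edge has *kind* $(p,i,q)$ if the $i$-th nonterminal on the right side of rule $p$ is rewritten by rule $q$.

**Definition 3.1 (Abe [1])** *A grammar is $k$-local if every derivation of a terminal string from the start symbol has at most $k$ kinds of edges.*

We separate the structure of a derivation from its terminal strings.

**Definition 3.2** *A shape $\theta$ consists of a set $V=\{0,\dots,r-1\}$ of nodes, an arity $t_v$ for each node, and at most $k$ triples $(u,i,v)$ with $u,v\in V$ and $1\le i\le t_u$. Every pair $(u,i)$ with $1\le i\le t_u$ must begin some triple. Every node must be reachable from $0$ along the triples. A filling $w$ assigns to each node $v$ a tuple $(w_{v,0},\dots,w_{v,t_v})$ of terminal strings.*

Thus $r\le k+1$ and $\sum_v t_v\le k$. There are finitely many shapes, and a filling has at most $2k+1$ strings.

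The *component* $(\theta,w)$ is the grammar with start symbol $A_0$ and rules
$$A_v\to w_{v,0}A_{v,1}w_{v,1}\cdots A_{v,t_v}w_{v,t_v}\qquad(v\in V),$$
in which $A_{u,i}$ is identified with $A_v$ for every triple $(u,i,v)$.

A shape is *admissible* if this grammar is $k$-local when rules of distinct nodes are regarded as distinct. This does not depend on $w$. For fixed $k$, the finite list of admissible shapes is built into the learner, and from now on only these shapes are used.

**Definition 3.3** *A realization of $\theta$ in a grammar $G$ assigns to each node $v$ a rule $\rho(v)$ of arity $t_v$, so that*

1. *the head of $\rho(0)$ is the start symbol;*
2. *for each triple $(u,i,v)$, the $i$-th nonterminal on the right side of $\rho(u)$ is the head of $\rho(v)$.*

*A component $(\theta,w)$ is true if some realization has content $w_v$ at every node $v$. It is active on a string $x$ if it generates $x$ and all strings of $w$ are substrings of $x$.*

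**Lemma 3.1** *Let $G$ be $k$-local.*

1. *Every true component generates a subset of $L(G)$.*
2. *For every $x\in L(G)$, some true component is active on $x$.*
3. *At most $D=O(\ell^{4k+2})$ components are active on a string of length at most $\ell$. They can be listed in time $\ell^{O(k)}$ without knowing $G$.*

**Proof:** (1) Send $A_v$ to the head of $\rho(v)$, and $A_{u,i}$ to the $i$-th nonterminal on the right side of $\rho(u)$. This respects the identifications and carries derivations to derivations.

(2) Take a derivation of $x$. Let its distinct rules be the nodes, with the root rule as node $0$, and let its edge kinds be the triples. Fill the nodes with their contents. The resulting component is true and active on $x$. Its realization is injective, so the map in (1) preserves the number of edge kinds of every derivation. Hence the shape is admissible.

(3) There are $O(\ell^2)$ choices for each of at most $2k+1$ substrings. Each candidate can be tested by context free parsing. □

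**Example 3.1** Let $W_0,\dots,W_k$ each contain $q$ words of a common length $O(\log q)$. The language $W_0W_1\cdots W_k$ has a right linear $k$-local grammar of size $O(q\log q)$ with at least $q^{k+1}$ true components. Now index rows by the first half of a sentence and columns by the second half. The language becomes a single rectangle with sides at most $q^{\lceil(k+1)/2\rceil}$. Our learner pays for the sides of such rectangles rather than for their area.

## 4 K-Local Context Free Languages Are Learnable with Half the Exponent

Put $e(k)=\min\{2k/3+1,\ k/2+43\}$.

**Theorem 4.1** *For each $k\ge1$, a deterministic algorithm identifies the $k$-local context free languages in total time $(n\ell)^{O(k)}$ with*
$$M=O\big(n^{e(k)}(\ell\log n)^{O(k)}\big)$$
*counterexamples. Every proposal is a disjoint union of $k$-local grammars. For a target grammar of lexical ambiguity at most $a$, the factor $n^{e(k)}$ may be replaced by $a^{k+1}n^{\lceil(k+1)/2\rceil}$. In particular, the class is learnable from $O(\epsilon^{-1}M\log(M/\delta))$ examples.*

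As in [1], a disjoint union is formed by renaming nonterminals apart and adding a rule $S\to S_i$ for each old start symbol $S_i$. This adds one edge kind to a derivation.

**Proof:** Let $G$ be the target grammar. The proof has four steps. **Step 1** shows how to divide the nodes of a shape into two balanced parts at small cost. **Step 2** uses this to arrange the true components into rectangles with short sides and little overlap. **Step 3** gives the algorithm, which maintains weights for all divisions at once. **Step 4** bounds its counterexamples by means of the rectangles.

### Step 1.

For a function $f$ on nodes, write $f(X)=\sum_{v\in X}f_v$.

**Lemma 4.1** *Take a connected multigraph on $V$ with at most $k$ edges, loops allowed. Let $\mu_v\in[0,1]$ and $\omega_v=1-\mu_v$ for $v\in V$. For a partition $V=H\cup I\cup J$ into possibly empty parts, let $B$ be the set of endpoints of edges joining $I$ to $J$, and put*
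$$\operatorname{cost}(H,I,J)=2|H|+\mu(B)+\max\{\omega(I),\omega(J)\}.$$
*Some partition has cost at most $e(k)$.*

**Proof:** Let $r=|V|\le k+1$ and $T=\omega(V)$. The partition $(\emptyset,V,\emptyset)$ costs $T$. Placing the nodes one at a time on the lighter of two sides gives a partition with $H=\emptyset$ and cost at most $(r-T)+(T+1)/2$. The average of these two bounds, with weights $1/3$ and $2/3$, is $(2r+1)/3\le2k/3+1$.

For the other bound we may assume $T>0$. Choose a rooted spanning tree. Order the children of each node so that one whose subtree has greatest $\omega$-weight comes last. Lay the nodes out in preorder on a circle of length $T$, giving node $v$ the interval $[p_v,p_v+\omega_v)$.

Let $R_v$ consist of $v$ and the subtrees of all its children except the last. These nodes are consecutive in preorder. The arc
$$\Delta_v=[p_v,\ p_v+\omega(R_v)]$$
contains $p_v$, and contains $p_u$ for every child $u$ of $v$.

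Cut the circle into four equal quarters with a uniformly random rotation. Almost surely no cut point equals any $p_v$. Let $H$ consist of the nodes $v$ such that $\omega(R_v)>T/32$ and $\Delta_v$ contains a cut point. Now choose two of the four quarters uniformly at random. Put a node $v\notin H$ in $I$ if $p_v$ lies in a chosen quarter, and in $J$ otherwise. We bound the three terms of the cost.

*The size of $H$.* A cut point lies in the interval of exactly one node $x$, and it lies in $\Delta_v$ exactly when $x\in R_v$. List these ancestors $v$ of $x$ from the top as $v_1,v_2,\dots$. Each $v_{i+1}$ lies in the subtree of a child of $v_i$ other than the last. That subtree has at most half the weight of the subtree of $v_i$. Hence $\omega(R_{v_i})\le T/2^{i-1}$. Each cut point therefore contributes at most five nodes, and $|H|\le20$.

*The balance.* The nodes with $p_v$ in a given quarter have total weight at most $T/4+1$. So $\omega(I),\omega(J)\le T/2+2$.

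*The boundary.* Call $v$ *unlucky* if a cut point lies in an arc $\Delta_u$ of length at most $T/32$, where $u$ is $v$ or its parent. This has probability at most $2\cdot4/32=1/4$. Suppose a tree edge joins $I$ to $J$, and let $u$ be its upper end. Then $\Delta_u$ contains a cut point and $u\notin H$, so both ends of the edge are unlucky.

For any fixed rotation, a given edge joins $I$ to $J$ with probability at most $2/3$. Let $f_v$ count the ends of non-tree edges at $v$. Then
$$\Pr[v\in B]\le\begin{cases}1/4&\text{if }f_v=0,\\ 1/4+(3/4)(2/3)=3/4&\text{if }f_v=1,\\ 1&\text{if }f_v\ge2.\end{cases}$$
In each case this is at most $1/2+f_v/4$. Since $f(V)\le2(k-r+1)$ and $\mu_v\le1$,
$$\mathbb E\,\mu(B)\le\frac{r-T}{2}+\frac{k-r+1}{2}.$$

The expected cost is thus at most $40+2+(k+1)/2<k/2+43$. □

### Step 2.

Say that a content of $G$ has *class* $c$ if its multiplicity lies in $[2^c,2^{c+1})$. There are at most $n/2^c$ contents of class $c$. The *profile* of a true component consists of its shape and the classes $c_v$ of its contents. The number of profiles is at most some $P=O(\log^{k+1}n)$.

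Given $X\subseteq V$, call $w|_X$ the *row* and $w|_{V\setminus X}$ the *column* of the filling $w$.

**Lemma 4.2** *For each profile there are a set $X\subseteq V$, rectangles $\mathcal R_z\times\mathcal C_z$ of rows and columns, and numbers $N,\alpha,\beta\ge1$ such that:*

1. *The union of the rectangles is the set of fillings of true components with this profile.*
2. *At most $N$ rows and at most $N$ columns occur.*
3. *Each row lies in at most $\alpha$ of the $\mathcal R_z$, and each column in at most $\beta$ of the $\mathcal C_z$.*
4. *$N\alpha\beta\le4^{k+1}n^{e(k)}$.*

*If the lexical ambiguity is at most $a$, the choice can instead be made with $N\alpha\beta\le(4a)^{k+1}n^{\lceil(k+1)/2\rceil}$.*

**Proof:** Put $\mu_v=c_v/\log_2n$. Node $v$ then has at most $n^{\omega_v}$ possible contents, each belonging to fewer than $2n^{\mu_v}$ rules. Regard the triples of the shape as edges, take a partition from Lemma 4.1, and let $X=H\cup I$.

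A *partial realization* on $X$, or on $J$, assigns rules of the prescribed arities and classes to the nodes of that side. It must meet the conditions of Definition 3.3 that involve only those nodes. Its *interface* lists the nonterminal it supplies for each triple $(u,i,v)$ crossing between the sides. This is the $i$-th nonterminal of $\rho(u)$ if the side contains $u$, and the head of $\rho(v)$ if it contains $v$. Partial realizations on the two sides combine into a realization exactly when their interfaces agree.

For each interface $z$ attained on both sides, let $\mathcal R_z$ and $\mathcal C_z$ be the sets of content assignments of the partial realizations with interface $z$, on $X$ and on $J$ respectively. This gives (1). Property (2) holds with
$$N=n^{\omega(H)+\max\{\omega(I),\omega(J)\}}.$$

On $X$, the interface is determined by the rules at the nodes of $H\cup(B\cap I)$. A row fixes their contents, so we may take
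$$\alpha=2^{k+1}n^{\mu(H)+\mu(B\cap I)}.$$

Now fix a column. The entries of $z$ on edges between $I$ and $J$ are determined by the rules at $B\cap J$, whose contents are fixed. The remaining entries lie on edges between $H$ and $J$. Since $z$ is also attained on $X$, these entries are determined by some choice of rules at $H$, and so jointly take at most $n^{|H|}$ values. We may therefore take
$$\beta=2^{k+1}n^{|H|+\mu(B\cap J)}.$$

Thus $N\alpha\beta=4^{k+1}n^{\operatorname{cost}(H,I,J)}$, which proves (4).

For the last assertion, take $H=\emptyset$ and $|I|,|J|\le\lceil(k+1)/2\rceil$, and use $n^{\mu_v}\le a$. □

### Step 3.

The learner knows neither the sets $X$ nor the overlaps, so it allows for all of them. Let $D\ge1$ be an integer bound as in Lemma 3.1. Let $s^*=\lceil C\log_2(n\ell)\rceil$, where $C$ is a sufficiently large constant depending on $k$.

A *block* is a triple $(\theta,X,s)$ with $X\subseteq V$ and $0\le s\le s^*$. Its *rate* is $\eta_s=2^{-s}/(2D)$. Each block has its own *index* for every possible row and every possible column whose strings have length at most $\ell$. Row indices are distinct from column indices.

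All matrices below are square matrices over the set of all indices. Let $\Lambda$ be the binary logarithm of the number of indices, rounded up. Then $\Lambda=O(\ell+\log n)$.

A *cell* $\kappa$ consists of a row index $i$ and a column index $j$ of the same block. It determines a component. With $\eta$ the rate of the block and $\mathbf e_i$ the unit vectors, put
$$E_\kappa=\eta(\mathbf e_i\mathbf e_j^{\top}+\mathbf e_j\mathbf e_i^{\top}).$$
On any string of length at most $\ell$, at most $D$ cells of each block have active components. The total over all blocks is at most $Q=2^{k+1}(s^*+1)D$.

**Algorithm $\mathcal A$:** Set $Z:=-\Lambda\,\mathrm{Id}$ and repeat the following.

1. Let the *weight* of a cell $\kappa$ be $\operatorname{tr}(e^ZE_\kappa)$. Compute the weights to within $1$, and *select* the cells whose computed weight is at least $2$.
2. Propose the disjoint union of the components of the selected cells. Receive a counterexample $x$, or halt if there is none.
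3. If the proposal generates $x$, choose a selected cell $\kappa$ whose component generates $x$, and set $Y:=-E_\kappa$. Call this a *demotion*.
4. Otherwise set $Y:=\sum E_\kappa$, over all cells whose components are active on $x$. Call this a *promotion*.
5. Set $Z:=Z+Y-Y^2$.

The matrix $Y$ is block diagonal, and its operator norm on a block of rate $\eta$ is at most $\eta D\le1/2$.

**Time Analysis**

After $t$ updates, at most $2Qt$ indices have been touched. The matrix $Z$ is the direct sum of a matrix on those indices and $-\Lambda\,\mathrm{Id}$ on the others. A cell with an untouched index therefore has weight exactly zero and is ignored.

The entries of $Z$ are rationals with common denominator $(2^{s^*+1}D)^2$, and $\|Z\|\le\Lambda+t$. Hence $O(\Lambda+t)$ terms of the exponential series give the remaining weights to the required accuracy. A proposal has at most $(2Qt)^2$ components. By Lemma 3.1, each round takes time polynomial in $t$, $\log n$ and $\ell^k$. It remains to bound $t$.

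### Step 4.

Suppose there have been $M_+$ promotions and $M_-$ demotions.

**Claim 4.1** $\operatorname{tr}e^Z\le1+3QM_+-M_-$.

**Proof:** Initially the trace is at most $1$. For $|y|\le1/2$ we have $e^{y-y^2}\le1+y$. Hence $e^{Y-Y^2}\preceq\mathrm{Id}+Y$, and Theorem 2.1 gives
$$\operatorname{tr}e^{Z+Y-Y^2}\le\operatorname{tr}e^Z+\operatorname{tr}(e^ZY).$$
A demoted cell was selected, so its weight is at least $1$. In a promotion no active cell was selected, so each has weight at most $3$. □

**Claim 4.2** *There is a positive semidefinite matrix $U$ such that $\operatorname{tr}(UY)=0$ at every demotion, $\operatorname{tr}(UY)\ge4Q$ at every promotion, and $\operatorname{tr}(UY^2)\le1/2$ at every update. Moreover*
$$\operatorname{tr}U\le64P^2Q^2D^3\max(N\alpha\beta),$$
*where the maximum is over profiles.*

**Proof:** If there are no profiles, then $L(G)$ is empty and the first proposal is correct. Otherwise fix a profile $\pi$ with shape $\theta$, and take the data of Lemma 4.2. Discard rows and columns that contain a string longer than $\ell$.

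Put $g=\sqrt{\alpha\beta}$ and choose $s$ so that $\eta=\eta_s$ satisfies
$$8PQD^3g\le1/\eta\le16PQD^3g.$$
The left side exceeds $1/\eta_0$. It is at most $(s^*+1)(n\ell)^{C'}$ for a constant $C'$ independent of $C$. So a suitable $s\le s^*$ exists when $C$ is large.

In the block $(\theta,X,s)$, let $\mathbf u_z$ be the vector equal to $\sqrt\beta$ on $\mathcal R_z$, to $\sqrt\alpha$ on $\mathcal C_z$, and to zero elsewhere. Define
$$K=\frac1g\sum_z\mathbf u_z\mathbf u_z^{\top},\qquad U_\pi=\frac{2Q}{\eta}K,\qquad U=\sum_\pi U_\pi.$$
The diagonal entries of $K$ are at most $g$, and at most $2N$ of them are nonzero. Thus $\operatorname{tr}U_\pi\le64PQ^2D^3Ng^2$, which gives the trace bound.

For a cell $\kappa=(i,j)$ of this block, $K_{ij}$ is the number of rectangles containing the cell, and $\operatorname{tr}(U_\pi E_\kappa)=4QK_{ij}$. For cells of other blocks this trace is zero.

A demoted component generates a string outside $L(G)$. By Lemma 3.1(1) it is not true, so it lies in no rectangle, and $\operatorname{tr}(UY)=0$.

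At a promotion, some true component is active, by Lemma 3.1(2). Its cell in the block chosen for its profile contributes at least $4Q$. All other contributions are nonnegative.

Finally, within the block of $\pi$, the matrix $Y$ is supported on at most $2D$ indices and has norm at most $\eta D$. Hence
$$\operatorname{tr}(U_\pi Y^2)\le(\eta D)^2\cdot2D\cdot\frac{2Qg}{\eta}=4\eta QD^3g\le\frac1{2P}.$$
Summing over profiles gives $\operatorname{tr}(UY^2)\le1/2$. □

**Performance Guarantee**

Let $\tau=\operatorname{tr}U$. Claim 4.2 gives
$$\operatorname{tr}(UZ)\ge-\Lambda\tau+4QM_+-\tfrac12(M_++M_-).\tag{1}$$

Take an orthonormal eigenbasis $\mathbf v_i$ of $U$, with eigenvalues $\xi_i\ge0$, and put $z_i=\mathbf v_i^{\top}Z\mathbf v_i$. For all real $z$ and $\xi\ge0$ we have $\xi z\le e^z+\xi\ln\xi-\xi$, with $0\ln0=0$. By convexity, $e^{z_i}\le\mathbf v_i^{\top}e^Z\mathbf v_i$. Summing over $i$,
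$$\operatorname{tr}(UZ)\le\operatorname{tr}e^Z+\tau\ln(1+\tau).\tag{2}$$

Combining (1), (2) and Claim 4.1, we obtain
$$(Q-\tfrac12)M_++\tfrac12M_-\le1+\tau\big(\Lambda+\ln(1+\tau)\big).$$
Since $Q\ge1$, the number of counterexamples is at most twice the right side. Each of $P,Q,D,\Lambda$ is $O((\ell\log n)^{O(k)})$. The two bounds on $M$ now follow from Claim 4.2 and Lemma 4.2, and the sample bound follows from Lemma 2.1.

Q.E.D.

If $\ell$ is unknown, restart whenever a counterexample exceeds the current bound, taking twice its length as the new bound. The target is then identified on all of $\Sigma^*$, with $\ell$ in the theorem read as the length of the longest counterexample.

For comparison we record what Abe's method gives with a better covering algorithm.

**Proposition 4.1** *Under the length-free criterion, the $k$-local context free languages are learnable from $O(\epsilon^{-1}n^{k+1}\log(n/\epsilon\delta))$ examples.*

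**Proof:** Give each component a weight equal to the length of a self-delimiting binary description, linear in its size. Summing over realizations shows that the true components have total weight $O(n^{k+1})$.

List the components active on the positive examples, and discard those that generate a negative example. By Lemma 3.1, the true components on the list survive and cover all positive examples. For a set of at most $m$ elements, the greedy algorithm finds in polynomial time a cover of weight at most $1+\ln m$ times the optimum [9].

We thus obtain a consistent hypothesis of at most $s=O(n^{k+1}\log m)$ bits. As in [8], the probability that some such hypothesis is consistent and has error above $\epsilon$ is at most $2^{s+1}e^{-\epsilon m}$. This is at most $\delta$ once $m$ reaches the stated size. □

## 5 Extension to Mildly Context Sensitive Languages

We treat the nonerasing multiple context free grammars [21], also known as linear context free rewriting systems. In a grammar of *fan-out* $d$, each nonterminal derives tuples of a fixed number of strings, at most $d$. The start symbol derives single strings. A rule has the form
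$$A(\alpha_1,\dots,\alpha_f)\to B_1(\mathbf x_1)\cdots B_t(\mathbf x_t).$$
Here the $\mathbf x_i$ are tuples of distinct variables and the $\alpha_j$ are strings of terminals and these variables. Each variable occurs exactly once on each side. Derivation trees and locality are defined as before.

Abe's ranked node rewriting grammars of rank $j$ [1], [2] are covered with $d=j+1$. Indeed, the yield of a tree with $i$ open edges is a tuple of $i+1$ strings, and each rewriting rule acts on these tuples by a rule of the above form. Initial trees become rules for the start symbol. The translation preserves derivation trees and changes size by at most a constant factor. Rank one gives the tree adjoining languages.

**Theorem 5.1** *For all $k,d\ge1$, Theorem 4.1 and Proposition 4.1 hold for $k$-local grammars of fan-out $d$, with the exponents $O(k)$ replaced by $O(kd)$ and constants depending on $d$. The exponent $e(k)$ is unchanged.*

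**Proof:** The *template* of a rule is what remains when we delete its terminals and forget the names of its nonterminals, keeping their numbers of arguments. Its *content* is the list of possibly empty terminal strings before, between and after the variables in each $\alpha_j$.

A shape now assigns a template to each node. The numbers of arguments must agree across every triple, and the head of node $0$ has one argument. A realization must respect the templates. There are still finitely many shapes, and a filling has at most $d(2k+1)$ strings.

No variable is erased, so every terminal string in a rule used to derive $x$ is a substring of $x$. Parts (1) and (2) of Lemma 3.1 therefore have the same proofs.

Part (3) holds with $D=O(\ell^{2d(2k+1)})$. To test whether a component generates $x$, compute for each nonterminal the tuples of intervals of $x$ that it derives. An application of a rule is specified by $O(kd)$ endpoints, so this takes time $\ell^{O(kd)}$.

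Section 4 uses only Lemma 3.1, this membership test, the conditions of Definition 3.3, and the bound $n$ on the size of the grammar. It applies without further change. □

## 6 Some Negative Results

We now show that the exponents $k/2+O(1)$ and $k+1$ are each optimal, up to an additive constant, under their respective criteria. Both results hold over $\{0,1\}$, for $\epsilon=\delta=1/10$, and for randomized learners with arbitrary efficiently evaluable hypotheses. Both are conditional.

Turning a learner into a distinguisher is a standard method. Related sample size bounds appear in Servedio [22], Daniely, Linial and Shalev-Shwartz [10], and Daniely and Vardi [11].

We use two simple facts. First, a learner with these parameters predicts a fresh example correctly with probability at least $0.81$. We run it with a clock, so that its time bound holds on all inputs.

Second, suppose a test accepts one distribution with probability at least $\Delta$ more than another, and we can sample the latter. Then $O(\Delta^{-2})$ independent draws distinguish the two with error at most $1/10$. One compares the acceptance frequency with that on one's own draws and applies Chebyshev's inequality.

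**Hypothesis 6.1 (Noisy $K$-XOR)** *Let $s\in\mathbb F_2^N$ be uniform. An equation is a pair $(T,\ \sum_{i\in T}s_i+e)$, where $T$ is a uniform $K$-subset of $[N]$ and the bit $e$ is $1$ with probability $\eta$. For all constants $\eta\in(0,1/2)$ and $\gamma>0$, no randomized polynomial time algorithm distinguishes, with error at most $1/3$, between $N^{K/2-\gamma}$ independently drawn equations for $s$ and as many pairs with uniform right sides.*

This is the usual sparse parity conjecture. See [4], [6], [7], and see [16] for supporting lower bounds.

**Theorem 6.1** *Let $k\ge2$ and assume Hypothesis 6.1 for $K=k+1$. For no constants $\gamma>0$ and $C$ are the $k$-local context free languages learnable from $O(n^{(k+1)/2-\gamma}(a\ell)^C)$ examples, where $a$ is a given bound on lexical ambiguity.*

**Proof:** Suppose such a learner exists. We may assume $\gamma<1$. Fix a small $\zeta>0$, and let $b=\zeta\log_2N+O(1)$ be odd. Choose a constant $\eta>0$ so small that $(2\sqrt\eta)^b\le N^{-K}$ for large $N$. A vector of $b$ independent noise bits then has Hamming weight below $b/2$, except with probability at most $N^{-K}$.

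Write $\langle i\rangle$ for a fixed length binary code of $i\in[N]$. For $s_1,\dots,s_N\in\mathbb F_2^b$, consider the grammar with start symbol $A_{0,0}$ and the following rules, for $i\in[N]$ and $v,y\in\mathbb F_2^b$:
$$A_{j,v}\to\langle i\rangle A_{j+1,v+s_i}\quad(0\le j<k),$$
$$A_{k,v}\to\langle i\rangle y\quad\text{if }y+v+s_i\text{ has weight below }b/2.$$
Every derivation has $k$ edges. We have $n=O(N4^b\log N)$, $a\le k2^b$ and $\ell=O(\log N)$. For small $\zeta$ and large $N$, the learner therefore uses $m\le N^{K/2-\gamma/2}$ examples.

Consider the following test on $m+1$ pairs $(T,y)$, where $T=\{i_1<\dots<i_K\}$ and $y\in\mathbb F_2^b$. For each pair draw a fair bit $c$ and form the string
$$\langle i_1\rangle\cdots\langle i_K\rangle\,(y+c\mathbf 1),$$
labeled positive if and only if $c=0$. Train on the first $m$ strings, and accept if the last label is predicted correctly.

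Suppose the $b$ coordinates of $y$ are noisy equations for independent secrets, with independent noise. With probability $1-o(1)$ all labels agree with the grammar, so the test accepts with probability at least $0.81-o(1)$. If $y$ is uniform, the test accepts with probability $1/2$.

Given $m+1$ pairs with one-bit right sides, choose $h\in[b]$ uniformly and put the given bits in coordinate $h$. Fill the earlier coordinates with noisy equations for secrets of our own, and the later ones with uniform bits. The acceptance probabilities telescope over $h$, so this test has advantage at least $0.3/b$ for large $N$.

Take $O(b^2)$ batches of $m+1$ pairs. For each batch draw a fresh uniform $s'\in\mathbb F_2^N$ and add $\sum_{i\in T}s'_i$ to its right sides. The batches are now independent instances, and we can amplify the advantage. This uses $O(b^2m)\le N^{K/2-\gamma/4}$ pairs, contrary to the hypothesis. □

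For odd $k$, this matches exactly the exponent of $n$ in the lexical ambiguity bound of Theorem 4.1. We turn to the length-free criterion.

**Hypothesis 6.2 (Manurangsi, Rubinstein and Schramm [18])** *For some $\sigma\in(0,1/2)$, no randomized algorithm running in time $N^{o(\log N)}$ distinguishes, with error at most $1/3$, a uniform graph on $N$ vertices from one with a randomly planted clique of size $\lceil N^\sigma\rceil$.*

**Theorem 6.2** *Let $k\ge7$ and assume Hypothesis 6.2. For no constants $\gamma>0$ and $C$ are the $k$-local context free languages learnable from $O(n^{k-5-\gamma}\log^C\ell)$ examples.*

**Proof:** We hide a table of $q^{k-5}$ labels in a grammar of size about $q$. The construction composes pseudorandom tables in the spirit of Naor and Reingold [20]. Planted subgraphs were used to hide short keys in [3].

Suppose such a learner exists. Put
$$r=k-5,\qquad q=\lfloor N^{\sigma/(4r)}\rfloor,\qquad b=\lceil(1-\sigma/2)\log_2N\rceil.$$
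Let $t_r=1$, and let $t_j=\lceil\sqrt{bt_{j+1}}\rceil$ for $2\le j<r$. Then $t_j=O(b^{1-2^{j-r}})=o(b)$.

*Tables.* For $2\le j\le r$, a *table of level $j$* is a bipartite graph. Its left side has a part for each $(I,\alpha)\in[q]^{j-1}\times[t_j]$. Its right side has a part for each $(i,\beta)\in[q]\times[t_j]$. Every part is a copy of $\{0,1\}^b$. Each table has at most $\nu=O(q^rb2^b)=o(N)$ vertices.

For each $(I,i)$, the table defines a function $f_{I,i}$ of two strings of $bt_j$ bits. The first string names a vertex in each part $(I,\alpha)$, and the second names a vertex in each part $(i,\beta)$. The value is the list of the $t_j^2$ adjacency bits between these vertices.

Fix one table of each level and an index $\mathbf i=(i_1,\dots,i_r)\in[q]^r$. A *key* is a tuple $\mathbf s=(s_1,\dots,s_r)$, where $s_1$ has $bt_2$ bits and $s_j$ has $bt_j$ bits for $j\ge2$. Put
$$z_1=s_1,\qquad z_j=f_{(i_1,\dots,i_{j-1}),\,i_j}(z_{j-1},s_j),$$
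truncating $z_j$ to its first $bt_{j+1}$ bits when $2\le j<r$. Write $F_{\mathbf i}(\mathbf s)$ for the bit $z_r$.

*Strings.* Let $\phi$ be the homomorphism $0\mapsto00$, $1\mapsto01$. The *window* of $(\mathbf i,\mathbf s)$ is the string
$$11\,\phi(\langle i_1\rangle s_1\cdots\langle i_r\rangle s_r)\,0.$$
Let $x_{\mathbf i}$ be the concatenation, in a fixed order, of the windows of $(\mathbf i,\mathbf s)$ with $F_{\mathbf i}(\mathbf s)=1$. All windows have equal length, and $11$ occurs in $x_{\mathbf i}$ only at their beginnings. So a window is a substring of $x_{\mathbf i}$ exactly when it is one of those concatenated.

There are $2^{o(b^2)}$ keys. Hence the length of $x_{\mathbf i}$ and the time to construct it are both $N^{o(\log N)}$.

*Planting.* In a *marked graph*, each vertex is marked independently with probability $\lceil N^\sigma\rceil/N$. Pairs of marked vertices are joined, and other pairs are joined independently with probability $1/2$.

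Take independent marked bipartite graphs $G_2,\dots,G_r$ on the vertex sets of the tables. With probability $1-o(1)$, every part contains a marked vertex. In each part choose the first marked vertex, or the first vertex if none is marked. Let $u_j(I)$ list the chosen vertices of the parts $(I,\cdot)$ of $G_j$, and let $v_j(i)$ list those of the parts $(i,\cdot)$. Put $v_1=u_2$.

Draw a uniform function $y:[q]^r\to\{0,1\}$. For $j<r$, the *target* of $(I,i)$ at level $j$ is $u_{j+1}(I,i)$, padded with ones to $t_j^2$ bits. At level $r$ the target is $y(I,i)$.

Form the table of level $j$ from $G_j$ as follows. Whenever bit $(\alpha,\beta)$ of the target of $(I,i)$ is zero, complement all adjacencies between the parts $(I,\alpha)$ and $(i,\beta)$. If all chosen vertices are marked, then $f_{I,i}(u_j(I),v_j(i))$ equals the target. By induction on the level,
$$F_{\mathbf i}\big(v_1(i_1),\dots,v_r(i_r)\big)=y(\mathbf i).\tag{3}$$

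*The grammar.* With $\lambda$ the empty string, take the following rules, for $i\in[q]$ and $2\le j\le r$:
$$S\to X\,11\,\phi(\langle i\rangle v_1(i))\,B_2\cdots B_r\,0\,X,\qquad B_j\to\phi(\langle i\rangle v_j(i)),$$
$$X\to AX\mid\lambda,\qquad A\to0\mid1.$$
A derivation has $r+1$ edges leaving its root and at most four other edge kinds. So the grammar is $k$-local. When (3) holds, it generates $x_{\mathbf i}$ if and only if $y(\mathbf i)=1$. Its size is $n=O(qb^2)$, and $\log\ell=O(b^2)$. The learner therefore uses $m=o(q^r)$ examples.

*The distinguisher.* Given tables and $y$, draw $m+1$ uniform indices and form the examples $(x_{\mathbf i},y(\mathbf i))$. Train on the first $m$, and accept if the last label is predicted correctly.

For $1\le h\le r$, let $\mathcal D_h$ be the distribution of the tables and $y$ described above, except that the tables of levels $2,\dots,h$ are replaced by independent uniform ones. Under $\mathcal D_1$, the test accepts with probability at least $0.81-o(1)$. Under $\mathcal D_r$, the function $y$ is independent of the tables, so the test accepts with probability at most $1/2+m/q^r=1/2+o(1)$.

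Given a graph on $\nu$ vertices, choose $h\in\{2,\dots,r\}$ uniformly and use a fixed bipartite subgraph of it as $G_h$. Generate $y$ and the levels above $h$ ourselves, and use uniform tables below $h$. We know the targets of level $h$, so we can form its table without knowing any marks in $G_h$.

If the given graph is a marked graph, the result has distribution $\mathcal D_{h-1}$. If it is uniform, the table of level $h$ is uniform and independent of the rest, and the result has distribution $\mathcal D_h$. The advantage is thus at least $0.3/r$ for large $N$. A constant number $R$ of independent graphs therefore suffices to distinguish marked from uniform graphs with error at most $1/10$.

Finally, given a graph on $N$ vertices, take the subgraphs induced on $R$ fixed disjoint sets of $\nu$ vertices. If the graph is uniform, these are independent and uniform. If it has a planted clique, the clique indicators of these vertices are $R\nu$ draws without replacement from an urn of $N$ balls of two colors.

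Diaconis and Freedman [12] show that, for two colors, $t$ draws with and without replacement differ by $O(t/N)$ in total variation. Since $R\nu=o(N)$, our subgraphs are within $o(1)$ of independent marked graphs. We have detected the clique with error $1/10+o(1)$ in time $N^{o(\log N)}$, contrary to the hypothesis. □

## 7 Conclusions

We have shown that $k$-local grammars, whether context free or mildly context sensitive, can be identified exactly from $n^{k/2+O(1)}$ counterexamples, times a polynomial in the sentence length. As a function of grammar size, this is about the square root of the bound given by standard methods and the fourth root of the bound in [1].

Under the two stated hypotheses, the optimal exponent for polynomial time learning is $k/2+O(1)$ when the sample size may depend polynomially on sentence length, and $k\pm O(1)$ when it may not. We have not optimized the constant $43$ or the exponent of $\ell$. The exact additive constants remain open.

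## References

[1] N. Abe. Polynomial learnability and locality of formal grammars. In *26th Meeting of the ACL*, pages 225–232, 1988.

[2] N. Abe. Feasible learnability of formal grammars and the theory of natural language acquisition. In *COLING*, 1988.

[3] D. Abram, A. Beimel, Y. Ishai, E. Kushilevitz, and V. Narayanan. Cryptography from planted graphs: security with logarithmic-size messages. In *TCC*, 2023.

[4] M. Alekhnovich. More on average case vs approximation complexity. In *FOCS*, 2003.

[5] D. Angluin. Queries and concept learning. *Machine Learning*, 2:319–342, 1988.

[6] K. Bangachev, G. Bresler, S. Tiegel, and V. Vaikuntanathan. Near-optimal time-sparsity trade-offs for solving noisy linear equations. arXiv:2411.12512, 2024.

[7] B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. In *COLT*, 2016.

[8] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Occam's razor. *Information Processing Letters*, 24:377–380, 1987.

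[9] V. Chvátal. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 4:233–235, 1979.

[10] A. Daniely, N. Linial, and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. In *NIPS*, 2013.

[11] A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. In *COLT*, 2021.

[12] P. Diaconis and D. Freedman. Finite exchangeable sequences. *Annals of Probability*, 8:745–764, 1980.

[13] S. Golden. Lower bounds for the Helmholtz function. *Physical Review*, 137:B1127–B1128, 1965. C. J. Thompson. Inequality with applications in statistical mechanics. *Journal of Mathematical Physics*, 6:1812–1813, 1965.

[14] E. Hazan, S. Kale, and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. In *COLT*, 2012.

[15] M. Herbster, S. Pasteris, and M. Pontil. Mistake bounds for binary matrix completion. In *NIPS*, 2016.

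[16] P. Kothari, R. Mori, R. O'Donnell, and D. Witmer. Sum of squares lower bounds for refuting any CSP. In *STOC*, 2017.

[17] N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 2:285–318, 1988.

[18] P. Manurangsi, A. Rubinstein, and T. Schramm. The strongish planted clique hypothesis and its consequences. In *ITCS*, 2021.

[19] S. Miyano, A. Shinohara, and T. Shinohara. Polynomial-time learning of elementary formal systems. *New Generation Computing*, 18:217–242, 2000.

[20] M. Naor and O. Reingold. Synthesizers and their application to the parallel construction of pseudo-random functions. *Journal of Computer and System Sciences*, 58:336–375, 1999.

[21] H. Seki, T. Matsumura, M. Fujii, and T. Kasami. On multiple context-free grammars. *Theoretical Computer Science*, 88:191–229, 1991.

[22] R. Servedio. Computational sample complexity and attribute-efficient learning. *Journal of Computer and System Sciences*, 60:161–178, 2000.

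[23] J. Steinhardt and P. Liang. Adaptivity and optimism: an improved exponentiated gradient algorithm. In *ICML*, 2014.

[24] K. Tsuda, G. Rätsch, and M. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *Journal of Machine Learning Research*, 6:995–1018, 2005.
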